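\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Nb}{\mathcal N}
\newcommand{\uE}{\underline E}
\newcommand{\ut}{\underline\tau}
\DeclareMathOperator{\diag}{diag}

\title{The Complexity of Hyperbolic Smoothing for Finite Minimax Problems:
Exponential Lower Bounds and a Polynomial Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst-case cost of decreasing the smoothing parameter in
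smoothing methods for finite minimax problems. The cost is governed by the tail of
the smoothing function, and it persists when ill-conditioning is removed.
For hyperbolic, exponential and local smoothing, and for inverse barriers, we
construct linear problems with $O(n)$ components and $O(n)$-bit coefficients on
which every path-following method needs $2^{\Omega(n)}$ steps to halve the parameter
once, even in an exponentially wide neighborhood of the path.
On a convex problem with two variables and three components, hyperbolic smoothing
with Newton or majorization-preconditioned steps needs exponentially many iterations
in the input length, with no neighborhood imposed.
A matching upper bound shows that a regular smoothing function admits polynomial
path following exactly when its tail decays at most polylogarithmically.
Adding one bounded term to the hyperbolic function meets this condition. The
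corrected method reaches accuracy $\varepsilon$ in $O(m\log^3(1/\varepsilon))$ Newton
steps for $m$ convex quadratic components, without nondegeneracy assumptions, and it
needs $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ linear solves for nonconvex components.
\end{abstract}

\noindent\textbf{Keywords:} finite minimax problem; hyperbolic smoothing;
continuation; Newton method; inverse barrier; iteration complexity.

% ============================================================
\section{Introduction}
% ============================================================
Given smooth functions $f_1,\dots,f_m$ with $m\ge2$, we consider the problem
\begin{equation}\label{eq:minimax}
\min_{x\in\R^n}f(x),\qquad f(x):=\max_{1\le i\le m}f_i(x).
\end{equation}
It includes Chebyshev approximation, smallest enclosing balls and worst-case design.
Linear programming reduces to the case of affine components.

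Smoothing methods replace \eqref{eq:minimax} by the minimization of
\begin{equation}\label{eq:Phi}
\Phi_\tau(x,t):=t+\sum_{i=1}^m\phi_\tau\bigl(f_i(x)-t\bigr),
\qquad \phi_\tau(r):=\tau\phi(r/\tau),
\end{equation}
and decrease $\tau$ in layers, each starting from the output of the previous one.
They differ in the kernel $\phi$. Local smoothing \cite{Zang} changes the plus
function only near its kink. Global smoothing uses an exponential kernel
\cite{PRW,XiaoYu} or the hyperbolic kernel \cite{Xavier,Bagirov}
\[
\phi^{\rm hyp}(r):=\tfrac12\bigl(r+\sqrt{1+r^2}\bigr).
\]

All of these models have curvature of order $1/\tau$ where a component crosses the
level $t$. This is the usual explanation for their slowdown as $\tau\downarrow0$;
see \cite{PRW,PeeRoyset}. Zhao \cite{Zhao} counteracts it with a preconditioner that
majorizes the Hessian of the hyperbolic model and serves as the initial metric of
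modified L-BFGS methods, called HMLBFGS; see also \cite{ZhaoCG}. The rates in
\cite{Zhao} hold for fixed $\tau$, and that paper notes that it has no estimate
uniform in $\tau$.

This leads to the following question. If the conditioning is dealt with completely,
for instance by using the exact Hessian, how many steps does it take to halve $\tau$?
For the logarithmic barrier and convex quadratic components, $O(\sqrt m)$ steps
suffice whatever the data \cite{NN}.

We show that the answer for smoothing methods depends on the \emph{tail function}
\begin{equation}\label{eq:tail}
E(s):=(1+s)\,\phi'(-s).
\end{equation}
A component lying $s\tau$ below the level $t$ contributes only about $\tau E(s)$ to
the variation of $\Phi_\tau$ when its distance from that level doubles. Halving $\tau$
changes the contribution of the nearly active components by an amount of order $\tau$.
This imbalance can push the minimizer through about $E(s)^{-1/2}$ turns, and
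$E(s)\asymp1/s$ for the hyperbolic kernel. The same observation suggests the
corrected kernel
\begin{equation}\label{eq:corrected}
\phi^{\rm cor}(r):=\frac{r+\sqrt{1+r^2}}2+\frac1{4+\log(1+r^2)}.
\end{equation}
It still gives a uniform error $O(\tau)$ and curvature of order $1/\tau$ at the kink,
but $E(s)\asymp\log^{-2}s$. Our results are the following.

\begin{enumerate}[label=(\arabic*)]
\item For every kernel with polynomially decaying tail, there are linear minimax
problems with $O(n)$ components and $O(n)$-bit coefficients on which following the
path of minimizers from $\tau=1$ to $\tau=1/2$ takes $2^{\Omega(n)}$ segments
(Theorem~\ref{thm:linear}). The statement is affine invariant and does not depend on
how the steps are computed. For hyperbolic smoothing and normalized data, the bound is
$\Omega(\tau^{-1/2}/\log(1/\tau))$.
\item With one convex quadratic component, no neighborhood of the path has to be
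imposed. In two variables, Newton steps and a large class of preconditioned steps on
the hyperbolic model need exponentially many iterations in the input length
(Theorem~\ref{thm:newton}). The same holds for the three HMLBFGS methods
(Corollary~\ref{cor:hmlbfgs}).
\item Short-step Newton continuation attains the order $E^{-1/2}$
(Theorem~\ref{thm:short}). This characterizes the regular kernels that admit
polynomial path following (Corollary~\ref{cor:dichotomy}).
\item With the kernel \eqref{eq:corrected}, ordinary Armijo continuation has a
polynomial iteration bound for convex quadratic components. For nonconvex components
it has the optimal order $\varepsilon^{-2}$, up to logarithms, with one linear solve
per iteration (Theorem~\ref{thm:long}).
\end{enumerate}

The closest earlier work that we know is that of den Hertog, Roos and Terlaky
\cite{DRT} on inverse barriers for linear programming. The classical inverse barrier
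\cite{FM} has the same tail as the hyperbolic kernel. Their upper bounds are not
polynomial, and Theorem~\ref{thm:linear} shows that no analysis of a path-following
method can make them so. The known exponential lower bounds for central paths use
exponentially many redundant constraints \cite{DNT} or coefficients of exponential bit
length \cite{ABGJ,AGV}, so they are compatible with polynomial complexity. Exponential
counts of breakpoints are known for piecewise linear regularization paths \cite{GJM}.
To our knowledge, no bound that is superpolynomial in the input length was known for
approximate path following with hyperbolic smoothing or inverse barriers.

Several of our tools are borrowed. Counting segments in a neighborhood follows
\cite{ABGJ}. Scaling a component plays the role of repeating a constraint in
\cite{DNT}. Iterated folding maps go back to Klee and Minty \cite{KM}, and the weights
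$4^{-j}$ appear in Yarotsky's representation of the parabola \cite{Yarotsky}. The upper
bounds localize the self-concordance argument of \cite{NN}. Self-concordant analogues
of the hyperbolic function are known \cite{OB}; unlike \eqref{eq:corrected}, they differ
from the function being smoothed by an unbounded logarithm.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:kernels} describes the
kernels. Sections~\ref{sec:linear} and~\ref{sec:newton} contain the lower bounds.
Section~\ref{sec:upper} gives the algorithms and their complexity, and
Section~\ref{sec:conclusion} lists the questions that remain open.

% ============================================================
\section{Preliminaries}\label{sec:prelim}
% ============================================================
Write $z=(x,t)$, $r_i(z):=f_i(x)-t$, $q_i:=\nabla r_i(z)$ and $r=(r_1,\dots,r_m)$.
The matrix $J$ has rows $q_i^T$, and $\Pi_x:=\diag(I_n,0)$. Norms without a subscript
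are Euclidean, $\norm s_P^2:=s^TPs$, and $[\alpha]_\pm:=\max\{0,\pm\alpha\}$.
We put $f^*:=\inf f$ and
\[
F(z):=t+\sum_i[r_i(z)]_+ .
\]
Then $F(x,f(x))=f(x)$ and $F(x,t)\ge\max\{f(x),\,t,\,f_1(x)+f_2(x)-t\}$. Hence $F$ has
compact level sets whenever $f$ does. With
\[
a_i:=\phi_\tau'(r_i),\qquad b_i:=\phi_\tau''(r_i),\qquad \omega_i:=\tau+|r_i|,
\]
and whenever these derivatives exist,
\[
\nabla\Phi_\tau=(0_n,1)+\sum_ia_iq_i,\qquad
\nabla^2\Phi_\tau=\sum_i\bigl(a_i\nabla^2r_i+b_iq_iq_i^T\bigr).
\]
The minimizers $z_\tau$ of $\Phi_\tau$ form the \emph{smoothing path}. Its
\emph{spread} on an interval of parameters is the supremum of
$\norm{r(z_\tau)}_\infty/\tau$ over that interval.

\begin{definition}[Path following]\label{def:follow}
For $K\ge1$, let $\Nb_K(\tau)$ be the set of points $z$ such that, for some minimizer
$z_\tau$,
\[
-K\bigl(\tau+[r_i(z_\tau)]_-\bigr)\le r_i(z)\le K\bigl(\tau+[r_i(z_\tau)]_+\bigr),
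\qquad i=1,\dots,m.
\]
A continuous curve \emph{halves $\bar\tau$ with width $K$} if it lies in
$\bigcup_{0<\tau\le\bar\tau}\Nb_K(\tau)$, starts in $\Nb_K(\bar\tau)$, and ends in
$\Nb_K(\tau)$ for some $\tau\le\bar\tau/2$.
\end{definition}

Thus a residual may shrink arbitrarily or grow by the factor $K$, and $\tau$ need not
vary monotonically along the curve. The letters $c$ and $C$ denote positive constants
that may change from line to line. Unless stated otherwise, they depend only on the
kernel. We write $\asymp$ for equality up to such constants.

% ============================================================
\section{Kernels and Their Tails}\label{sec:kernels}
% ============================================================
This section introduces three nested classes of kernels, one for each of the next
three sections.

\begin{definition}\label{def:kernel}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
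\item A \emph{kernel} is a convex $C^1$ function $\phi$ on $(-\infty,\bar r)$, where
$0\le\bar r\le\infty$, such that $\phi'(-\infty)=0$ and $\phi'$ takes each value in
$(0,1)$ exactly once. If $\bar r<\infty$, we require $\phi(r)\to\infty$ as
$r\uparrow\bar r$.
\item A \emph{smoothing kernel} is a kernel $\phi\in C^3(\R)$ with $\phi''>0$,
$\phi(-\infty)=0$ and $\phi(r)-\phi(-r)=r$, such that, for some $A\ge1$,
\begin{equation}\label{eq:K1}
\phi'(-s)\le A(1+s)\phi''(s),\qquad s\ge0.
\end{equation}
\item A smoothing kernel is \emph{regular} if, in addition,
\begin{equation}\label{eq:K2}
(1+s)\phi''(s)\le A\phi'(-s),\qquad (1+s)|\phi'''(s)|\le A\phi''(s),\qquad s\ge0.
\end{equation}
\end{enumerate}
\end{definition}

For any kernel, $\psi:=(\phi')^{-1}$ is continuous and strictly increasing on $(0,1)$.
We put
\[
C_0:=\max_{1/8\le a\le7/8}|\psi(a)|.
\]
For a regular kernel we also use $\uE(S):=\min_{0\le s\le S}E(s)$.
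Table~\ref{tab:kernels} gives examples. Minimizing over $t$ with $\phi(r)=e^r$ gives the
aggregate (log-sum-exp) function, up to an additive constant.

\begin{table}[ht]
\centering
\caption{Kernels and their tails.}\label{tab:kernels}
\begin{tabular}{lll}
\toprule
Kernel & Order of $E(s)$ as $s\to\infty$ & Class\\
\midrule
local quadratic smoothing & $0$ & kernel\\
aggregate, $e^r$ & $se^{-s}$ & kernel\\
$\log(1+e^r)$ & $se^{-s}$ & smoothing kernel\\
inverse barrier, $(-r)^{-k}$, $k>0$ & $s^{-k}$ & kernel\\
hyperbolic & $s^{-1}$ & regular\\
corrected hyperbolic & $\log^{-2}s$ & regular\\
logarithmic barrier, $-\log(-r)$ & $1$ & kernel\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:basic}
For a smoothing kernel, $\Phi_\tau$ is nondecreasing in $\tau$, and
\begin{equation}\label{eq:error}
F\le\Phi_\tau\le F+m\tau\phi(0),\qquad s\phi'(-s)\le\phi(0)\quad(s\ge0).
\end{equation}
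For a regular kernel, the derivatives of $\log\phi_\tau'$ and $\log\phi_\tau''$ at $r$
have modulus at most $A/(\tau+|r|)$, and
\begin{equation}\label{eq:ab}
\omega_ib_i\le A\min\{a_i,1-a_i\},\qquad
A^{-1}\tau E(|r_i|/\tau)\le\omega_i^2b_i\le C\tau .
\end{equation}
\end{lemma}

\begin{proof}
By symmetry, $\phi_\tau(r)-[r]_+=\tau\phi(-|r|/\tau)$. This quantity increases with
$\tau$ and lies in $(0,\tau\phi(0)]$. Also
$s\phi'(-s)\le\int_{-s}^0\phi'\le\phi(0)$, so $E$ is bounded. Differentiating the
symmetry relation shows that $\phi''$ is even and that
$\min\{a_i,1-a_i\}=\phi'(-|r_i|/\tau)$. The remaining claims follow from
\eqref{eq:K1} and \eqref{eq:K2} with $s=|r|/\tau$.
\end{proof}

\begin{proposition}\label{prop:kernels}
The kernels $\phi^{\rm hyp}$ and $\phi^{\rm cor}$ are regular, with
$E(s)\asymp(1+s)^{-1}$ and $E(s)\asymp\log^{-2}(2+s)$, respectively.
\end{proposition}

\begin{proof}
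Both satisfy the symmetry relation, and both tend to zero at $-\infty$ together with
their first derivatives. Put $w=\sqrt{1+r^2}$. For $\phi^{\rm hyp}$ we have
$\phi''=w^{-3}/2$, $|\phi'''|\le\frac32w^{-4}$ and $\phi'(-|r|)=1/(2w(w+|r|))$,
which proves the claim.

For $\phi^{\rm cor}$, put $l=4+\log(1+r^2)$. Differentiation gives
\[
w^2\phi''=\frac1{2w}+\frac2{l^2}-\frac4{w^2l^2}+\frac{8r^2}{w^2l^3}.
\]
Since $l\ge4$, the negative term has modulus at most $1/(4w)$. Hence
$\phi''\asymp w^{-2}l^{-2}$. The bounds $|l^{(k)}|\le Cw^{-k}$ for $k=1,2,3$ give
$|\phi'''|\le Cw^{-3}l^{-2}$. Finally,
$\phi'(-s)=\int_s^\infty\phi''\asymp(1+s)^{-1}l(s)^{-2}$. Here the upper bound holds
because $l$ increases, and the lower bound follows by integrating over $[s,2s+1]$.
\end{proof}

% ============================================================
\section{An Exponentially Long Path for Linear Components}\label{sec:linear}
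% ============================================================
Let $\phi$ be any kernel. In the problem constructed below, two components move a
variable $u_0$ in proportion to $\tau$. The other components force each $u_j$ to be a
folded copy of $u_{j-1}$, and they do so with multipliers too small to disturb $u_0$.

We first fix constants that depend only on $\phi$. Let $\psi_0:=\psi(3/4)-\psi(1/4)>0$.
Choose an integer $\gamma\ge\psi_0$, put $\xi:=\psi_0/(4\gamma)\le1/4$, and choose an
integer $\Gamma\ge320/\xi$. Choose a rational $\theta\in(0,1/8]$ such that
\begin{equation}\label{eq:theta}
|a-\tfrac34|\le\theta,\quad|a'-\tfrac14|\le\theta
\quad\Longrightarrow\quad|\psi(a)-\psi(a')-\psi_0|\le\psi_0/10 .
\end{equation}
Now let $N,K\ge1$ and $S\ge C_0+2$ be integers with
\begin{equation}\label{eq:condition}
NK4^NE(S)<\frac\theta{2\Gamma}.
\end{equation}
Put $T:=\Gamma NKS$ and $\sigma:=2S/T$, so that $NK\sigma\le\xi/160$. For
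$u=(u_0,\dots,u_N)$ define
\begin{gather*}
h(u):=\theta\sum_{j=1}^N4^{-j}u_j,\qquad g_0^+:=\gamma u_0,\qquad g_0^-:=-3\gamma u_0,\\
g_j^\pm:=T\bigl((1-\sigma)(\pm2u_{j-1}-1)-u_j\bigr),\qquad j=1,\dots,N,
\end{gather*}
and consider the linear minimax problem with $2N+2$ components
\begin{equation}\label{eq:LP}
f(u):=\max_{0\le j\le N,\ \pm}\bigl(h(u)+g_j^\pm(u)\bigr).
\end{equation}
Its coefficients have $O(N+\log(KS))$ bits. We use the coordinate $v:=t-h(u)$, so that
$r_j^\pm=g_j^\pm-v$. With the folding map $\mathcal T(\alpha):=(1-\sigma)(2|\alpha|-1)$,
we have
\begin{equation}\label{eq:identities}
v=-\tfrac14(3r_0^++r_0^-),\qquad
T\bigl(\mathcal T(u_{j-1})-u_j\bigr)=v+\max_\pm r_j^\pm\quad(j\ge1).
\end{equation}

\begin{lemma}[The path]\label{lem:path}
The function \eqref{eq:LP} has bounded level sets. For $0<\tau\le1$, $\Phi_\tau$ has a
minimizer, and every minimizer satisfies
\[
|u_0-\xi\tau|\le\frac{\xi\tau}{10},\qquad |r_0^\pm|\le C_0,\qquad
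-S\le\max_\pm r_j^\pm\le C_0\quad(j\ge1),
\]
as well as $\norm u_\infty\le1$ and $\norm r_\infty\le5T$.
\end{lemma}

\begin{proof}
Take $\mu_j^\pm=\theta4^{-j}/(2T)$ for $j\ge1$, and choose $\mu_0^+=3\mu_0^-$ so that
all the weights sum to one. They lie in $(0,1)$, and $h+\sum\mu_j^\pm g_j^\pm$ is
constant. Up to a constant, therefore,
$\Phi_\tau=\sum[\phi_\tau(r_j^\pm)-\mu_j^\pm r_j^\pm]$. Each summand tends to infinity
at both ends of its domain, and $z\mapsto r(z)$ is affine and injective. Thus a
minimizer exists. The same argument with $[r]_+$ in place of $\phi_\tau(r)$ shows that
$F$, and hence $f$, has bounded level sets.

At a minimizer let $a_j^\pm=\phi'(r_j^\pm/\tau)\ge0$. For $j\ge1$ put
$\ell_j=T(a_j^++a_j^-)$ and $\ell_j'=T(a_j^+-a_j^-)$, and let $\ell_{N+1}'=0$.
Stationarity in $u_j$ reads
\[
\ell_j=\theta4^{-j}+2(1-\sigma)\ell_{j+1}' .
\]
Since $|\ell_j'|\le\ell_j$, backward induction gives
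$|\ell_j-\theta4^{-j}|\le\theta4^{-j}(1-2^{j-N})$. In particular,
\begin{equation}\label{eq:ell}
\theta4^{-N}\le\ell_j\le2\theta4^{-j}.
\end{equation}
Stationarity in $v$ and in $u_0$ now yields
\[
|a_0^++a_0^--1|=\frac1T\sum_{j\ge1}\ell_j\le\theta,\qquad
|a_0^+-3a_0^-|\le\frac{2\ell_1}\gamma\le\theta .
\]
Hence $|a_0^+-3/4|\le\theta$ and $|a_0^--1/4|\le\theta$. We have
$r_0^\pm=\tau\psi(a_0^\pm)$ and $4\gamma u_0=r_0^+-r_0^-$, so the first two estimates
follow from \eqref{eq:theta} and the definition of $C_0$.

Let $j\ge1$. By \eqref{eq:ell}, $a_j^\pm\le1/8$, so $r_j^\pm\le C_0$. If both residuals
were below $-S$, then $\tau\le1$ and \eqref{eq:condition} would give
\[
\ell_j\le2T\phi'(-S)\le2\Gamma NKE(S)<\theta4^{-N},
\]
contrary to \eqref{eq:ell}. This proves the third estimate.

By \eqref{eq:identities}, $|v|\le C_0$ and
$|u_j-\mathcal T(u_{j-1})|\le(S+C_0)/T\le\sigma$. Since $\mathcal T$ maps $[-1,1]$ into
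$[-1+\sigma,1-\sigma]$, induction gives $|u_j|\le1$. Consequently
$\norm r_\infty\le4T+C_0\le5T$.
\end{proof}

\begin{lemma}[The neighborhood]\label{lem:tube}
Let $0<\tau\le1$ and $z\in\Nb_K(\tau)$. Then $|u_N|\le8K$ and
\begin{equation}\label{eq:fold}
|u_j-\mathcal T(u_{j-1})|\le K\sigma,\qquad j=1,\dots,N.
\end{equation}
If $2^N\ge720K/\xi$, then also $|u_0-\xi\tau|\le\xi\tau/10+\xi/20$.
\end{lemma}

\begin{proof}
Let $z_\tau=(\bar u,\bar t)$ be the minimizer in Definition~\ref{def:follow}. Let
$\varsigma_j\in\{+,-\}$ select the larger of its two residuals at level $j$.
By Lemma~\ref{lem:path}, the point $z$ satisfies
\[
|v|\le K(1+C_0),\qquad
-K(1+S)\le r_j^{\varsigma_j}\le\max_\pm r_j^\pm\le K(1+C_0),\qquad
\norm r_\infty\le6KT .
\]
As $S+C_0+2\le2S$, this proves \eqref{eq:fold}. It also proves
\begin{equation}\label{eq:branch}
|u_j-(1-\sigma)(2\varsigma_ju_{j-1}-1)|\le K\sigma .
\end{equation}
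The identity $r_N^++r_N^-=-2T(1-\sigma+u_N)-2v$ gives $|u_N|\le8K$.

Inequality \eqref{eq:branch} holds for $\bar u$ too, with the same signs. Subtraction
gives
\[
|u_{j-1}-\bar u_{j-1}|\le\frac{|u_j-\bar u_j|+2K\sigma}{2(1-\sigma)}.
\]
We have $|u_N-\bar u_N|\le9K$, $(1-\sigma)^N\ge1/2$ and $2(1-\sigma)\ge3/2$. Therefore
$|u_0-\bar u_0|\le18K2^{-N}+4K\sigma$, which is at most $\xi/20$ when
$2^N\ge720K/\xi$.
\end{proof}

\begin{theorem}[Lower bound for path following]\label{thm:linear}
Let $\phi$ be a kernel, and let $N,K,S$ be as in \eqref{eq:condition}. For problem
\eqref{eq:LP}, suppose that a curve halves $\bar\tau=1$ with width $K$ and consists of
polynomial arcs of degree at most $p$. Then it has at least
\[
\left\lfloor\frac{\xi\,2^N}{720\,Kp}\right\rfloor
\]
arcs. The spread of the path on $[1/2,1]$ is at most $10\Gamma NKS$.
\end{theorem}

\begin{proof}
The bound on the spread is in Lemma~\ref{lem:path}. We may assume $2^N\ge720K/\xi$.
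By Lemma~\ref{lem:tube}, the curve starts with $u_0\ge0.85\xi$ and ends with
$u_0\le0.6\xi$.

We construct partitions $\mathcal P_j$ of its parameter interval into at most $2^j$
subintervals. Let $V_j$ be the sum of the absolute increments of $u_j$ over
$\mathcal P_j$. The partition $\mathcal P_0$ is trivial, so $V_0\ge\xi/4$. To obtain
$\mathcal P_j$, insert a zero of $u_{j-1}$ into each interval of $\mathcal P_{j-1}$ at
whose endpoints $u_{j-1}$ has opposite signs. The absolute increments of $|u_{j-1}|$
over $\mathcal P_j$ then sum to $V_{j-1}$. By \eqref{eq:fold},
\[
V_j\ge2(1-\sigma)V_{j-1}-2^j\cdot2K\sigma .
\]
It follows that $2^{-N}V_N\ge(1-\sigma)^N\xi/4-2NK\sigma\ge\xi/8$.

On one arc, $u_N$ has at most $p$ monotone pieces and takes values in $[-8K,8K]$.
Its variation on that arc is at most $16Kp$. Hence there are at least
$\xi2^N/(128Kp)$ arcs.
\end{proof}

\begin{corollary}\label{cor:exp}
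\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Suppose that $E(s)=O(s^{-k})$ for some $k>0$, as in the first five rows of
Table~\ref{tab:kernels}. For every $N$ there is a linear minimax problem with $N+1$
variables, $2N+2$ components and $O(N)$-bit coefficients on which halving
$\bar\tau=1$ with width $\lfloor2^{N/2}\rfloor$ takes $\Omega(2^{N/2})$ segments.
\item Let $\phi=\phi^{\rm hyp}$ and fix $K$. For arbitrarily small $\bar\tau$, there is
a linear minimax problem with $O(\log(1/\bar\tau))$ components, uniformly bounded
coefficients and $\norm u_\infty\le1$ on the path for $\tau\le\bar\tau$, on which
halving $\bar\tau$ with width $K$ takes $\Omega(\bar\tau^{-1/2}/\log(1/\bar\tau))$
segments.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), condition \eqref{eq:condition} holds with $S=2^{O(N)}$. In (ii), it holds with
$S\asymp N4^N$, so $T\asymp N^24^N$, with constants depending on $K$. Dividing all
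components, $t$ and $\tau$ by $T$ preserves Definition~\ref{def:follow} and gives
$\bar\tau=1/T$.
\end{proof}

% ============================================================
\section{A Lower Bound for Newton and Preconditioned Steps}\label{sec:newton}
% ============================================================
A line-search method need not stay near the path. This section gives a lower bound
that uses only the form of the search direction. Let $\phi$ be a smoothing kernel.
For $W\ge100$ and $(x,y)\in\R^2$, consider
\begin{equation}\label{eq:QP}
f_1=Wy+x,\qquad f_2=Wy-3x,\qquad f_3=Wy+W(x^2-Wy).
\end{equation}
Here $z=(x,y,t)$ and $\Pi_x=\diag(1,1,0)$. We have $f(0,0)=0$ and
\[
f\ge W^{-1}f_3+(1-W^{-1})\max\{f_1,f_2\}\ge|x|/2,
\]
so $f^*=0$. The level sets of $f$ are bounded. The weights
$\mu:=\bigl(\frac34(1-W^{-1}),\frac14(1-W^{-1}),W^{-1}\bigr)$ sum to one and satisfy
$\sum\mu_if_i=x^2$. Hence
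\begin{equation}\label{eq:split}
\Phi_\tau=x^2+\sum_{i=1}^3\bigl(\phi_\tau(r_i)-\mu_ir_i\bigr),\qquad
F=x^2+\sum_{i=1}^3\bigl([r_i]_+-\mu_ir_i\bigr).
\end{equation}
In this section, $S>0$ is defined by $\phi'(-S)=1/(2W)$. Thus $E(S)=(1+S)/(2W)$.

\begin{lemma}\label{lem:start}
If $\norm{\nabla\Phi_\tau(z)}_\infty\le1/10$, then
\[
|r_1|,|r_2|\le C_0\tau,\qquad -S\tau\le r_3\le0,\qquad 0<x\le C_0\tau/2 .
\]
If moreover $\tau=1$, then $x\ge x_*$ and $\Phi_1(z)\le C$, where $x_*>0$ depends only
on $\phi$.
\end{lemma}

\begin{proof}
The partial derivatives in $t$, $y$ and $x$ are
\[
1-\textstyle\sum a_i,\qquad W\bigl(\sum a_i-Wa_3\bigr),\qquad a_1-3a_2+2Wa_3x .
\]
The first two give $Wa_3\in[0.8,1.2]$ and $a_1+a_2\in[0.88,1.1]$. In particular,
$-S\tau\le r_3\le0$. The third then gives
\[
0.78\le2(a_1-a_2)+2Wa_3x\le1.2 .
\]
Both terms have the sign of $x$, because $r_1-r_2=4x$. Hence $x>0$ and
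$0<a_1-a_2\le0.6$. It follows that $a_1,a_2\in[1/8,7/8]$, which proves the first
assertion.

For $\tau=1$ we have $a_1-a_2\le4x\max_{|r|\le C_0}\phi''(r)$, so the last display
bounds $x$ from below. The bound on $\Phi_1$ follows from \eqref{eq:split}, since
$S/W\le2\phi(0)$ by \eqref{eq:error}.
\end{proof}

We consider iterations of the form
\begin{equation}\label{eq:class}
z_{k+1}=z_k-\lambda_k\bigl(B_k+J^TD_kJ\bigr)^{-1}\nabla\Phi_{\tau_k}(z_k),
\qquad \Phi_{\tau_k}(z_{k+1})\le\Phi_{\tau_k}(z_k).
\end{equation}
Here $B_k\succeq0$, the matrix $D_k$ is diagonal with $D_k\succeq\diag(b_i)$, and $J$ and
$b_i$ are evaluated at $(z_k,\tau_k)$. The inverse exists because $J$ is nonsingular for
\eqref{eq:QP}. Newton's method has $D_k=\diag(b_i)$ and
$B_k=a_3\nabla^2r_3\preceq2W\Pi_x$. The preconditioner of \cite{Zhao} has
$D_k=\frac12\diag((r_i^2+\tau_k^2)^{-1/2})$ and $B_k=\delta I+2W\Pi_x$.

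\begin{theorem}[Lower bound without a neighborhood]\label{thm:newton}
Let $\phi$ be a smoothing kernel and $\ut\in(0,1]$. There are $\kappa,C>0$, depending
only on $\phi$ and $\ut$, with the following property. Let \eqref{eq:class} be applied to
\eqref{eq:QP} from a point with $\norm{\nabla\Phi_1(z_0)}_\infty\le1/10$. Let
$\Lambda\ge1$, and allow arbitrary choices of the matrices $D_k$ and of
\[
1\ge\tau_0\ge\tau_1\ge\dots\ge\ut,\qquad 0\le\lambda_k\le\Lambda,\qquad
0\preceq B_k\preceq\kappa(I+W^2\Pi_x).
\]
Then
\begin{equation}\label{eq:smallstep}
|x_{k+1}-x_k|\le C\sqrt{\Lambda E(S)}\qquad\text{for all }k.
\end{equation}
Consequently, reaching $f-f^*\le x_*/4$ takes $\Omega((\Lambda E(S))^{-1/2})$ iterations.
For $\phi^{\rm hyp}$ this is $\Omega(W^{1/4}/\sqrt\Lambda)$, while the input length is
$O(\log W)$ for integer $W$.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $\ut$. By descent and Lemmas~\ref{lem:basic}
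and~\ref{lem:start}, $F(z_k)\le\Phi_1(z_0)\le C$. Every term of $F$ in \eqref{eq:split} is
nonnegative, so all iterates satisfy
\begin{equation}\label{eq:bounded}
|x|,|r_1|,|r_2|\le C,\qquad r_3\le C,\qquad b_1,b_2\ge c.
\end{equation}

Fix an iteration and omit its index. Let $d$ be the search direction, let $D_i$ be the
diagonal entries of $D$, and put $\zeta_i:=q_i^Td$. Since $\nabla x=(q_1-q_2)/4$, identity
\eqref{eq:split} gives $\nabla\Phi_\tau=\sum\gamma_iq_i$ with $|\gamma_1|,|\gamma_2|\le C$
and $\gamma_3=a_3-1/W$. The equation for $d$ is
\begin{equation}\label{eq:direction}
Bd+\sum_{i=1}^3(D_i\zeta_i+\gamma_i)q_i=0 .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\zeta_3<0\quad\Longrightarrow\quad r_3>-S\ \text{ and }\ |\zeta_3|\le C(1+S).
\end{equation}
The vector $e:=(0,1/W,1)$ satisfies $q_1^Te=q_2^Te=0$, $q_3^Te=-W$ and $e^TBe\le3\kappa$.
Put $\chi:=e^TBd$. Taking the inner products of \eqref{eq:direction} with $e$ and with $d$
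gives
\[
D_3\zeta_3+\gamma_3=\frac\chi W,\qquad
d^TBd\le\sum_{i=1}^2\frac{\gamma_i^2}{4D_i}-\frac{\zeta_3\chi}W
\le C-\frac{\zeta_3\chi}W .
\]
Suppose that $\zeta_3<0$. If also $\chi<0$, then $d^TBd\le C$, and the Cauchy--Schwarz
inequality gives $\chi^2\le3\kappa C$. Fix $\kappa$ so that this is at most $1/4$. In all
cases $\chi\ge-1/2$, and therefore
\[
0<D_3|\zeta_3|\le a_3-\frac1{2W}.
\]
Thus $a_3>\phi'(-S)$, which means $r_3>-\tau S\ge-S$. Moreover $|\zeta_3|\le a_3/b_3$.
For $r_3\le0$ this ratio is at most $A(1+S)$ by \eqref{eq:K1}. For $r_3>0$ it is bounded,
because $r_3\le C$ and $\tau\ge\ut$. This proves \eqref{eq:claim}.

Let $M:=S+C\Lambda(1+S)$, with $C$ from \eqref{eq:claim}. The third residual obeys the
exact recursion
\begin{equation}\label{eq:recursion}
r_3(z_{k+1})=r_3(z_k)+\lambda_k\zeta_3+W(x_{k+1}-x_k)^2 .
\end{equation}
If $r_3(z_k)\ge-M$, then $r_3(z_k)+\lambda_k\zeta_3\ge-M$. This is immediate for
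$\zeta_3\ge0$, and it follows from \eqref{eq:claim} otherwise. Since $r_3(z_0)\ge-S$, both
inequalities hold for all $k$ by induction. Now \eqref{eq:bounded} and
\eqref{eq:recursion} give $W(x_{k+1}-x_k)^2\le C+M$, which is \eqref{eq:smallstep}.

Finally, $x_0\ge x_*$, whereas $f\le x_*/4$ forces $x\le x_*/2$. For the hyperbolic kernel,
$S\asymp W^{1/2}$ and $E(S)\asymp W^{-1/2}$.
\end{proof}

The target accuracy $x_*/4$ does not depend on $\ut$ or $W$. The starting condition holds
for any method that has solved the layer $\tau=1$ to tolerance $1/10$, whatever it did
before.

The theorem also reaches the HMLBFGS methods of \cite{Zhao}. We recall the features that
are needed. These methods decrease $\tau$ by a fixed factor, empty their memory at the
start of each layer, and end a layer when $\norm{\nabla\Phi_\tau}_\infty\le\texttt{tol}$.
With empty memory, they backtrack along a fixed multiple of the preconditioned direction
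described after \eqref{eq:class}. A secant pair $(s,\hat y)$ with $s^T\hat y>0$ is stored
only if $\norm{\hat y}^2<M_{\rm cur}\,s^T\hat y$.

\begin{corollary}\label{cor:hmlbfgs}
Fix the parameters of any of the three HMLBFGS variants, with $\texttt{tol}\le1/10$,
with the iteration and backtracking caps removed, and with $\bar L$ equal to the sum of the
component-gradient Lipschitz constants. There is a fixed number of layers whose completion
takes $\Omega(W^{1/4})$ iterations on a fixed rescaling of \eqref{eq:QP}.
\end{corollary}

\begin{proof}
Let $\ut$ be a power of the reduction factor with $C_0\ut\le x_*$. Let $\tau_*$ be a
parameter value of the schedule, and replace $f_i$ by $\tau_*f_i(\cdot/\tau_*)$. In the
coordinates $z/\tau_*$, the layer $\tau_*$ becomes the layer $1$ of \eqref{eq:QP}.
Gradients are unchanged, while $\delta$ and $M_{\rm cur}$ are multiplied by $\tau_*$.
Take $\tau_*\delta\le\kappa$ and $W\ge2/\kappa$. Theorem~\ref{thm:newton} then applies from
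the end of layer $1$ through layer $\ut$, as long as the memory is empty.

On the segment of each such step, $-M\le r_3\le C$ with $M=O(\sqrt W)$. Hence
$b_3\ge W^{-2}$ for large $W$. Solving for $d$ in terms of the numbers $q_i^Td$ and using
\eqref{eq:bounded}, we obtain on that segment
\[
\norm d^2\le C\bigl((q_1^Td)^2+(q_2^Td)^2+W^{-2}(q_3^Td)^2\bigr)
\le C_1\,d^T\nabla^2\Phi_\tau\,d,\qquad d\in\R^3,
\]
where $C_1$ depends only on $\ut$. Thus $s^T\hat y\ge\norm s^2/C_1>0$, and so
$\norm{\hat y}^2\ge s^T\hat y/C_1$. If $\tau_*M_{\rm cur}\le1/C_1$, the pair is rejected and
the memory stays empty. By Lemma~\ref{lem:start}, $x$ must fall from at least $x_*$ to at
most $x_*/2$ before layer $\ut$ ends. Now apply \eqref{eq:smallstep}.
\end{proof}

% ============================================================
\section{Algorithms and Matching Upper Bounds}\label{sec:upper}
% ============================================================
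Throughout this section, $\phi$ is regular and $f$ has bounded level sets. We treat two
settings.
\begin{itemize}
\item[(Q)] The components are convex quadratic or affine, and $P:=\nabla^2\Phi_\tau(z)$.
\item[(G)] The components may be nonconvex, each $\nabla f_i$ is $L_i$-Lipschitz,
$\bar L:=\sum L_i>0$, and $P:=\bar L\Pi_x+J^T\diag(b_i)J$.
\end{itemize}
In both settings $P\succ0$. In (G) this holds because $q_i$ has last entry $-1$. In (Q),
all residuals are constant along a null vector of $P$. Then $f$ is affine on the
corresponding line, and boundedness of the level sets forces the vector to vanish.

Put $g:=\nabla\Phi_\tau(z)$ and
\[
\nu:=\norm g_{P^{-1}},\qquad \rho:=\min_i\omega_i\sqrt{b_i}.
\]
By \eqref{eq:ab},
\begin{equation}\label{eq:rho}
A^{-1}\tau\,\uE\bigl(\norm r_\infty/\tau\bigr)\le\rho^2\le C\tau .
\end{equation}
The next lemma shows that the quadratic model is reliable at distances of order $\rho$.

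\begin{lemma}[Local stability]\label{lem:stable}
There is $\eta_0\in(0,1/A]$ such that the following statements hold for $0<\eta\le\eta_0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\norm s_P\le\eta\rho$, then $|q_i^Ts|\le\eta\omega_i$ and
$\Phi_\tau(z+s)\le\Phi_\tau(z)+g^Ts+\norm s_P^2$.
\item In setting \textup{(Q)}, such a step changes $r_i$ by at most $2\eta\omega_i$. It
changes $\rho$ and the quadratic form $P$ by factors in $[1-C\eta,1+C\eta]$.
\item In setting \textup{(Q)}, $\nu\le\eta\rho$ implies $\norm{z_\tau-z}_P\le3\nu$ and
$\Phi_\tau(z)-\Phi_\tau(z_\tau)\le3\nu^2$. After a full Newton step, $\nu\le C\eta^2\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|q_i^Ts|\le\norm s_P/\sqrt{b_i}\le\eta\omega_i$. By Lemma~\ref{lem:basic}, changing
$r_i$ by at most $2\eta\omega_i$ changes $a_i$, $b_i$ and $\omega_i$ by factors $1+O(\eta)$.

In setting (G), we use the fact that $\phi_\tau$ is increasing and $1$-Lipschitz, as in
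\cite{Zhao}. For small $\eta$,
\[
\phi_\tau(r_i(z+s))\le\phi_\tau(r_i+q_i^Ts)+\tfrac{L_i}2\norm{\Pi_xs}^2
\le\phi_\tau(r_i)+a_iq_i^Ts+b_i(q_i^Ts)^2+\tfrac{L_i}2\norm{\Pi_xs}^2 .
\]
Summation proves (i) in this setting.

In setting (Q), let $Q_i:=\nabla^2r_i\succeq0$. By \eqref{eq:ab},
\[
s^TQ_is\le\eta^2\omega_i^2b_i/a_i\le A\eta^2\omega_i .
\]
This proves the claims about $r_i$ and $\rho$. The step replaces $q_i$ by $q_i+Q_is$, and
for every vector $d$,
\[
b_i(s^TQ_id)^2\le A\eta^2\omega_ib_i\,d^TQ_id\le A^2\eta^2a_i\,d^TQ_id .
\]
The triangle inequality shows that $\norm d_P$ changes by a factor $1+O(\eta)$. This proves
(ii), and (i) follows from Taylor's formula.

For (iii), assume $\nu>0$. Decrease $\eta_0$ so that (ii) applies on the ball
$\norm s_P\le3\nu$ and gives $\nabla^2\Phi_\tau\succeq\frac34P$ there. On its boundary,
$\Phi_\tau(z+s)-\Phi_\tau(z)\ge-3\nu^2+\frac{27}8\nu^2>0$. By convexity, $z_\tau$ lies in the
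ball and the gap is at most $3\nu^2$. For $d=-P^{-1}g$, the new gradient is
$\int_0^1(\nabla^2\Phi_\tau(z+\lambda d)-P)d\,d\lambda$. Its $P^{-1}$-norm is at most
$C\eta\nu$, and (ii) completes the proof.
\end{proof}

\begin{theorem}[Short steps]\label{thm:short}
In setting \textup{(Q)}, let $\eta>0$ be a sufficiently small constant, and let $\Xi$ be the
spread of the path on $[\bar\tau/2,\bar\tau]$. Start at $\tau=\bar\tau$ from a point with
$\nu\le\eta\rho$. Alternate the update
\[
\tau\gets\max\Bigl\{\frac{\bar\tau}2,\ \Bigl(1-\frac{\eta\rho}{\sqrt{m\tau}}\Bigr)\tau\Bigr\}
\]
with one full Newton step. Then $\nu\le\eta\rho$ after every step, and the resulting polygon
halves $\bar\tau$ with width $2$ in at most $C\sqrt{m/\uE(\Xi)}$ steps.
\end{theorem}

\begin{proof}
Let $\vartheta\le\eta\rho/\sqrt{m\tau}$ be the relative decrease of $\tau$. It is at most
$1/2$ by \eqref{eq:rho}. By Lemma~\ref{lem:basic}, the update changes $a_i$, $b_i$ and
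$\omega_i$ by bounded factors, so the same holds for $P$ and $\rho$. Since
$\partial_\tau\phi_\tau'(r)=-(r/\tau)\phi_\tau''(r)$, the change $\Delta a_i$ satisfies
$|\Delta a_i|\le C\vartheta\omega_ib_i$. The Cauchy--Schwarz inequality and \eqref{eq:ab} give
\[
\Bigl\|\sum_i\Delta a_i\,q_i\Bigr\|_{P^{-1}}^2\le\sum_i\frac{(\Delta a_i)^2}{b_i}
\le C\vartheta^2m\tau\le C\eta^2\rho^2 .
\]
Thus $\nu\le C\eta\rho$ after the update. By Lemma~\ref{lem:stable}(iii), the Newton step
restores $\nu\le C\eta^2\rho\le\eta\rho$.

By parts (ii) and (iii) of that lemma, the starting point and every point of a Newton segment
satisfy $|r_i-r_i(z_\tau)|\le C\eta(\tau+|r_i(z_\tau)|)$ for the current $\tau$. They therefore
lie in $\Nb_2(\tau)$. The same parts show that $\rho$ is comparable to its value at $z_\tau$,
so $\rho^2\ge c\tau\uE(\Xi)$. Hence $\vartheta\ge c\sqrt{\uE(\Xi)/m}$ in every update except
possibly the last.
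\end{proof}

\begin{remark}[Sharpness]
For hyperbolic smoothing and $\Xi\ge1$, the bound is $O(\sqrt{m\Xi})$. Problem \eqref{eq:QP}
has $m=3$ and spread at most $\max\{C_0,S\}$ by Lemma~\ref{lem:start}. On it, a fixed number of
halvings costs $\Omega(\sqrt S)$ steps by Theorem~\ref{thm:newton}. The order $\sqrt\Xi$ is
therefore exact. Theorem~\ref{thm:linear} gives the same order, up to logarithms, for linear
components.
\end{remark}

\begin{corollary}[Characterization of polynomial kernels]\label{cor:dichotomy}
For a regular kernel, the following statements are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $E(s)\ge c\log^{-k}(2+s)$ for some $c,k>0$ and all $s\ge0$.
\item For every linear minimax problem with bounded level sets, every $\bar\tau$ can be halved
with width $2$ by a number of segments polynomial in $m$ and $\log(2+\Xi)$, where $\Xi$ is the
spread on $[\bar\tau/2,\bar\tau]$.
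\end{enumerate}
When they hold, Newton steps achieve such a bound, also for convex quadratic components.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:short}, started at $z_{\bar\tau}$, shows that (i) implies (ii) and the last
assertion. Conversely, assume (ii). For a large integer $S$, let $N$ be the largest integer
satisfying \eqref{eq:condition} with $K=2$. Theorem~\ref{thm:linear} bounds $2^N$ by a polynomial
in $N$ and $\log S$, hence by a polynomial in $\log S$. Maximality of $N$ gives
$E(S)\ge c/((N+1)4^N)$. This proves (i) for large integers. The general case follows because $E$
is positive and $E(s)\ge E(\lceil s\rceil)/2$.
\end{proof}

Short steps are not needed for a polynomial bound. Algorithm~\ref{alg:main} is the usual
geometric continuation with Armijo backtracking, except that a layer ends when
$\nu\le\eta_0\rho$.

\begin{algorithm}[ht]
\caption{Smoothing continuation with Armijo steps}\label{alg:main}
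\begin{algorithmic}[1]
\Require $x_0$, $\tau_0\ge\tau_{\rm end}>0$, and $\alpha,\beta\in(0,1)$
\State $z\gets z_0:=(x_0,f(x_0))$, $\tau\gets\tau_0$
\Loop
\While{$\nu>\eta_0\rho$}
\State $d\gets-P^{-1}g$
\State Find the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with
$\Phi_\tau(z+\lambda d)\le\Phi_\tau(z)-\alpha\lambda\nu^2$
\State $z\gets z+\lambda d$
\EndWhile
\State \textbf{if} $\tau\le\tau_{\rm end}$ \textbf{then return} $z$ \textbf{else} $\tau\gets\tau/2$
\EndLoop
\end{algorithmic}
\end{algorithm}

Put $\Delta:=f(x_0)-f^*$ and
$R:=\max\{\norm{r(z)}_\infty:F(z)\le\Phi_{\tau_0}(z_0)\}$. In the next theorem, constants may
also depend on $\alpha$ and $\beta$.

\begin{theorem}[Complexity of the corrected method]\label{thm:long}
Run Algorithm~\ref{alg:main} with $\phi=\phi^{\rm cor}$, let $\varepsilon>0$, and let $c_1>0$ be
a sufficiently small constant.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
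\item In setting \textup{(Q)}, take $\tau_{\rm end}=c_1\varepsilon/m$ and
$\tau_0\ge\max\{\Delta,\tau_{\rm end}\}$. The output satisfies $f(x)-f^*\le\varepsilon$, and the
number of steps is at most
\[
Cm\log^3\Bigl(2+\frac{m(R+\tau_0)}\varepsilon\Bigr).
\]
\item In setting \textup{(G)}, take $\tau_0=\tau_{\rm end}=c_1\varepsilon^2/(m\bar L)$. The number
of steps is at most
\[
Cm\Bigl(1+\frac{\bar L\Delta}{\varepsilon^2}\Bigr)
\log^2\Bigl(2+\frac{m\bar LR}{\varepsilon^2}\Bigr).
\]
At the output, the numbers $\hat a_i:=a_i-b_iq_i^TP^{-1}g$ are nonnegative, sum to one, and
satisfy
\[
\Bigl\|\sum_i\hat a_i\nabla f_i(x)\Bigr\|\le\varepsilon,\qquad
\sum_i\hat a_i\bigl(f(x)-f_i(x)\bigr)\le\frac{\varepsilon^2}{\bar L}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}, all iterates satisfy $F(z)\le\Phi_{\tau_0}(z_0)$, so
$\norm r_\infty\le R$. By Lemma~\ref{lem:stable}(i), the Armijo test holds whenever
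$\lambda\le\min\{1-\alpha,\eta_0\rho/\nu\}$. Each step therefore decreases $\Phi_\tau$ by at least
\begin{equation}\label{eq:decrease}
\alpha\beta\min\{(1-\alpha)\nu^2,\eta_0\rho\nu\}\ge c\rho^2
\ge\frac{c\,\tau}{\log^2(2+R/\tau)},
\end{equation}
where we used \eqref{eq:rho} and Proposition~\ref{prop:kernels}.

(i) At the end of a layer, Lemma~\ref{lem:stable}(iii) and \eqref{eq:error} give
\[
f(x)-f^*\le\Phi_\tau(z)-f^*\le3\nu^2+m\tau\phi(0)\le Cm\tau .
\]
This proves the accuracy claim. It also shows that every layer starts with
$\Phi_\tau(z)-f^*\le Cm\tau$; for the first layer, use $\tau_0\ge\Delta$. By
\eqref{eq:decrease}, a layer takes at most $Cm\log^2(2+R/\tau)$ steps. There are
$O(\log(2+m\tau_0/\varepsilon))$ layers.

(ii) The total decrease is at most $\Delta+m\tau\phi(0)$, so \eqref{eq:decrease} gives the step
count. At the output, let $d=-P^{-1}g$. The equation $Pd=-g$ reads
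\[
(0_n,1)+\sum_i\hat a_iq_i=-\bar L\Pi_xd .
\]
Hence $\sum\hat a_i=1$ and
$\norm{\sum\hat a_i\nabla f_i}\le\sqrt{\bar L}\,\nu\le C\sqrt{\bar L\tau}\le\varepsilon$.
Lemma~\ref{lem:stable}(i), \eqref{eq:ab} and $\eta_0\le1/A$ give
\[
|\hat a_i-a_i|\le\min\{a_i,1-a_i\}=\phi'(-|r_i|/\tau).
\]
Thus $\hat a_i\ge0$. Since $f\le F$, we conclude from \eqref{eq:error} that
\[
\sum_i\hat a_i(f-f_i)\le\sum_i\bigl([r_i]_+-\hat a_ir_i\bigr)
\le2\sum_i|r_i|\,\phi'(-|r_i|/\tau)\le2m\tau\phi(0)\le\frac{\varepsilon^2}{\bar L}.
\qedhere
\]
\end{proof}

\begin{remark}
Neither part assumes strict complementarity, independence of the active gradients or a growth
condition. On problem \eqref{eq:QP} with fixed $\tau_0$, $R$ is polynomial in $W$, so the
correction reduces the cost of Newton continuation from $\Omega(W^{1/4})$ to $O(\log^3W)$. The
order $\varepsilon^{-2}$ in (ii) cannot be improved even when all components coincide
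\cite{CDHS}. The prox-linear method has the same order but solves a convex subproblem at each
iteration \cite{DP}.
\end{remark}

% ============================================================
\section{Conclusions and Future Work}\label{sec:conclusion}
% ============================================================
The curvature $1/\tau$ at the kink is not the only obstacle to efficient smoothing. Once it is
removed, the worst-case cost of halving $\tau$ with a regular kernel is of order
$\uE(\Xi)^{-1/2}$, up to factors polynomial in $m$. For hyperbolic smoothing this cost is
exponential in the input length. Path following is also exponential for exponential smoothing,
local smoothing and inverse barriers. A bounded correction of the tail gives polynomial iteration
bounds and preserves the uniform approximation property.

Two questions remain open. First, the lower bound for linear components assumes that the method
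stays in a wide neighborhood of the path. We do not know whether unrestricted Armijo--Newton
continuation is exponential on linear problems. Second, Theorem~\ref{thm:newton} assumes bounded
step lengths and a fixed lower limit on $\tau$, and it does not cover quasi-Newton methods that
keep secant pairs of arbitrarily large curvature. It would be useful to know whether such pairs
can compensate for a rapidly decaying tail.

\end{document}
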